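# Understanding the Limits of Deep ReLU Contrastive Learning via Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed pairwise importance $\alpha$, Contrastive Learning (CL) in a deep linear network is Principal Component Analysis (PCA) (Tian, 2022). The same work finds higher-rank solutions in 2-layer ReLU networks on orthogonal mixture data, and leaves general data open. We determine how far these results extend. On orthogonal mixtures, we reduce the ReLU max player at every depth $L$ to an explicit problem over one vector, and show that all hidden weight matrices of a global optimum have rank at most two. PCA attains a fraction $2^{1-L}$ of the optimal energy, and attaining any larger constant fraction is NP-hard. On general data, no constant fraction is attainable: it is NP-hard to distinguish whether a single ReLU node has energy near 1, or every normalized ReLU network, *of any depth and width*, has energy at most $\epsilon$. A corresponding gap holds for InfoNCE, where $\alpha$ adapts. The proof uses an invariance principle for ReLU networks whose error is independent of depth and width.

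## 1 Introduction

Tian (2022) formulates CL as coordinate-wise optimization. A min player assigns importance $\alpha$ to sample pairs, and a max player learns a representation by increasing an energy $\mathcal E_\alpha(\theta)$. For deep linear networks with normalized layers, the max player solves PCA and has rank-1 solutions. For 2-layer ReLU networks on orthogonal mixtures, a local optimum either picks one mode or has rank above one.

One might hope to strengthen this in three ways. Wider or deeper ReLU networks might give optima of high rank. Training might retain an optimality guarantee. Finally, the data assumption might be removed, which that paper lists as an open problem. We establish a limit in each direction.

We first keep the orthogonal mixture model. With two layers, every local maximum of positive energy has rank at most two. At any depth, the same bound holds for the hidden layers of global maxima. Despite this simple structure, the best approximation ratio achievable in polynomial time is exactly $2^{1-L}$, unless P = NP. This ratio is attained by writing the top principal component into the network. Thus no efficient training method improves on the worst-case guarantee of PCA.

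We then allow general inputs, with uniform $\alpha$ and augmentations that only rescale. Here no efficient algorithm can guarantee a constant fraction of the energy of the best *single node*, even if it may choose its own depth and widths.

## 2 Related Work

**Contrastive learning.** Jing et al. (2022) study dimensional collapse in shallow linear networks. Tian (2023) relaxes the orthogonal mixture assumption and shows that nonlinearity creates many local optima, corresponding to different patterns. Those results concern stationary points and their stability. We study the global optimum and how closely it can be approached.

**Norm-bounded ReLU networks.** Boursier et al. (2022) compute the minimum norm of a 2-layer interpolant of orthonormal inputs, which is the case $L=2$ of our Lemma 1. Ergen and Pilanci (2021) treat deep networks made of parallel branches. Lemma 1 covers fully connected networks, where positive and negative outputs can share nodes. Wang and Pilanci (2023) show that regularized supervised training of 2-layer networks is NP-hard to approximate within a small constant.

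**Hardness of approximation.** Bassirian et al. (2023) obtain a constant gap for quadratic forms over nonnegative unit vectors. Our base test resembles their density and validity tests, and we amplify it with the tensorization argument of Dinur and Steurer (2014). Composing a subspace of linear constraints with a central-limit gadget follows Guruswami et al. (2016) and Briët et al. (2015). Unlike these works, we need soundness against entire networks. We obtain it using Lindeberg's replacement method and the rank-1 layer argument of Golowich et al. (2018).

## 3 Representation Learning in Deep ReLU CL Has Rank Two

**Notation.** Let $h(t)=\max(t,0)$ act entrywise, and write $u_\pm=h(\pm u)$. Vector norms are Euclidean. A network of depth $L\ge2$ is
$$z(x)=W_Lh(W_{L-1}\cdots h(W_1x)).$$
As in Tian (2022), the feasible set is $\Theta=\{\theta:\|W_l\|_F=1\text{ for all }l\}$. We call a network *bounded* if all $\|W_l\|_F\le1$.

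A batch has samples $x[i]$ and augmented views $x[i']$, for $1\le i\le N$. Put $d_{ij}^2=\|z[i]-z[j]\|^2/2$ and $d_i^2=\|z[i]-z[i']\|^2/2$. For fixed $\alpha\ge0$, the energy is
$$\mathcal E_\alpha(\theta)=\sum_{i\ne j}\alpha_{ij}(d_{ij}^2-d_i^2),\qquad \mathcal E^*=\max_{\theta\in\Theta}\mathcal E_\alpha(\theta).$$
The contrastive covariance is
$$X_\alpha=\sum_{i\neq j}\alpha_{ij}\Big[(x[i]-x[j])(x[i]-x[j])^\top-(x[i]-x[i'])(x[i]-x[i'])^\top\Big].$$

**Assumption 1 (Orthogonal mixture; Tian, 2022).** Each $x[i]$ is a nonnegative multiple of one of the basis vectors $e_1,\dots,e_M$, and $x[i']=\gamma[i]x[i]$ with $\gamma[i]>0$.

### 3.1 Two layers

Theorem 6 of Tian (2022) allows $\operatorname{rank}W_1>1$ without bounding it. In fact only one further value is possible. All proofs are in the appendix.

**Theorem 1 (Diversity stops at two).** Let Assumption 1 hold and $L=2$. At every local maximum with $\mathcal E_\alpha>0$, we have $\operatorname{rank}W_2=1$, and there is a vector $g$ such that each row of $W_1$ is a nonnegative multiple of $g_+$ or $g_-$. In particular, $\operatorname{rank}W_1\le2$.

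### 3.2 Arbitrary depth

Define
$$\mathcal K_L=\{u\in\mathbb R^M:\ \|u_+\|^{2/L}+\|u_-\|^{2/L}\le1\}.$$

**Lemma 1.** For a bounded scalar-output network $f$ of depth $L$, the vector $u=(f(e_m))_m$ lies in $\mathcal K_L$. If the defining inequality is tight, every weight matrix has rank at most two.

**Theorem 2 (The max player at any depth).** Suppose Assumption 1 holds, all hidden widths are at least two, and $\lambda_{\max}(X_\alpha)>0$. Then
$$2\mathcal E^*=\max_{u\in\mathcal K_L}u^\top X_\alpha u,$$
and every global maximum has $\operatorname{rank}W_l\le2$ for all $l<L$. Moreover, a network $\theta_{\rm PCA}\in\Theta$ built from a top eigenvector of $X_\alpha$ satisfies
$$2^{1-L}\lambda_{\max}(X_\alpha)\le2\mathcal E_\alpha(\theta_{\rm PCA})\le2\mathcal E^*\le\lambda_{\max}(X_\alpha).$$

**Remark.** Rank two does occur. Take $L=2$, samples $e_1,e_2$, $\alpha_{12}=\alpha_{21}=1/2$ and $\gamma=2$. Then $X_\alpha$ has diagonal entries $1/2$ and off-diagonal entries $-1$. A nonnegative rank-1 first layer gives $2\mathcal E_\alpha\le1/2$, while $u=(1/2,-1/2)$ gives $3/4$.

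## 4 Telling a Dataset from Its Reflection is NP-hard

Both of our lower bounds come from one construction. For an orthogonal projector $\Pi\in\mathbb R^{M\times M}$ with columns $x_1,\dots,x_M$, let
$$\Delta(z)=\sum_{m=1}^M\big(\|z(x_m)\|^2-\|z(-x_m)\|^2\big).$$
If $u$ is a unit vector in the range of $\Pi$, the single node $z(x)=h(u^\top x)$ has
$$\Delta(z)=\|u_+\|^2-\|u_-\|^2.\tag{1}$$

**Theorem 3 (Reflection gap).** Fix an integer $q\ge2$ and let $\delta=1/q$. There is a polynomial-time map from 3SAT formulas to rational orthogonal projectors $\Pi$, with $\Pi\mathbf 1=0$ and $M\ge q$, such that:

- If the formula is satisfiable, the range of $\Pi$ contains a unit vector $u$ with $\|u_-\|^2=\delta$ and $\|u\|_\infty^2\le q/M$.
- Otherwise, $|\Delta(z)|\le\delta$ for every bounded network, whatever its depth and widths.

Intuitively, each first-layer node sees a weighted sum of independent, highly skewed variables. A satisfying assignment lets the node isolate one variable and keep its skew. Without one, the weights must be spread out and the skew averages away. Lemma 3 shows that later layers cannot recover it by combining many nodes.

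## 5 How Well the Max Player Can Be Solved

### 5.1 Orthogonal mixtures: PCA is optimal

**Theorem 4 (The threshold is $2^{1-L}$).** Fix $L\ge2$, hidden widths at least two, and a sufficiently small $\epsilon>0$. Given a batch satisfying Assumption 1 and $\alpha$ with $\lambda:=\lambda_{\max}(X_\alpha)>0$, it is NP-hard to distinguish
$$2\mathcal E^*\ge(1-\epsilon)\lambda\qquad\text{from}\qquad2\mathcal E^*\le(2^{1-L}+\epsilon)\lambda.$$
This holds even when $\alpha$ is positive and symmetric with unit row sums.

An algorithm guaranteeing a constant fraction of $\mathcal E^*$ above $2^{1-L}$ would distinguish these cases. Hence the PCA guarantee of Theorem 2 cannot be improved at any depth, unless P = NP.

**Remark.** The negative eigenvalues created by augmentation are essential. Under Assumption 1, the off-diagonal entries of $X_\alpha$ are nonpositive. If also $X_\alpha\succeq0$, then $u^\top X_\alpha u\le(\|u_+\|+\|u_-\|)^2\max_m[X_\alpha]_{mm}$, and a single mode is optimal.

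### 5.2 General inputs: no constant factor

**Theorem 5 (Assumption 1 cannot be removed).** Fix $0<\epsilon<1/2$. Consider batches with arbitrary rational inputs, uniform $\alpha_{ij}=1/(N-1)$, and $x[i']\in\{x[i],3x[i]\}$. It is NP-hard to distinguish the following cases:

- Some network in $\Theta$ with one node per layer has $\mathcal E_\alpha\ge1-\epsilon$.
- Every bounded network, of any depth and widths, has $\mathcal E_\alpha\le\epsilon$.

The difficulty persists when the min player is active. Consider InfoNCE,
$$\mathcal L_{nce}=\tau\sum_i\log\sum_{j\ne i}e^{(d_i^2-d_{ij}^2)/\tau}.$$
Define the *gain* of a network as $\tau\log(N-1)-\mathcal L_{nce}/N$. This is its improvement per sample over the collapsed representation $z=0$.

**Corollary 1 (InfoNCE).** For every $\tau>0$ and $0<\epsilon<1$, there is a constant $c>0$ for which it is NP-hard to distinguish whether some bounded single-node network has gain at least $c$, or every bounded network has gain at most $\epsilon c$.

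## 6 Conclusion and Future Work

On orthogonal mixtures, ReLU raises the rank of optimal hidden layers from one to at most two, and PCA has the best approximation ratio achievable in polynomial time, unless P = NP. On general data no constant ratio survives, for fixed $\alpha$ or for InfoNCE. An efficient global guarantee for ReLU CL must therefore use further structure in the data.

**Future work.** Our lower bounds are worst-case, and they model normalization through the weight constraint $\Theta$. Natural data distributions and objectives with an explicit output normalization layer remain open. We also have not classified non-global local maxima for $L\ge3$.

## A Proofs

### A.1 Section 3

Under Assumption 1, positive homogeneity gives
$$2\mathcal E_\alpha=\operatorname{tr}(ZX_\alpha Z^\top),\qquad Z=[z(e_1),\dots,z(e_M)].\tag{2}$$

**Proof of Theorem 1.** Here $Z=W_2h(W_1)$. If $W_1$ had a negative entry, shrinking it and renormalizing would increase the energy. So $W_1\ge0$.

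Put $\lambda=2\mathcal E_\alpha>0$ and $F=W_1X_\alpha W_1^\top$. The first-order conditions, with $W_1$ restricted to the nonnegative part of the sphere, are
$$\lambda W_1=h(W_2^\top W_2W_1X_\alpha),\qquad W_2F=\lambda W_2.\tag{3}$$
Let $w_k$ be row $k$ of $W_1$ and $c_k$ be column $k$ of $W_2$. Taking the inner product of row $k$ of the first equation with $w_k$ gives
$$\lambda\|w_k\|^2=[W_2^\top W_2F]_{kk}=\lambda\|c_k\|^2.$$

For symmetric $S$ and small $t$, replace $W_2$ by the normalization of $(I+tS)W_2$. By (3) the energy is unchanged, so this nearby point is also a local maximum. Its column norms therefore still equal $\|w_k\|$:
$$\|(I+tS)c_k\|^2=\|c_k\|^2\,\|(I+tS)W_2\|_F^2.$$
Differentiating at $t=0$ for every $S$ gives $c_kc_k^\top=\|c_k\|^2W_2W_2^\top$. Some $c_k$ is nonzero, so $W_2=bv^\top$ for unit vectors $b,v$. With $g=X_\alpha W_1^\top v$, equation (3) now reads $\lambda w_k=h(v_kg)$. ∎

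**Proof of Lemma 1.** If $u\ge0$ or $u\le0$, use
$$\|u\|\le\|W_2h(W_1)\|_F\prod_{l>2}\|W_l\|_2\le\|h(W_1)\|_F\prod_{l\ge2}\|W_l\|_2\le1.$$
Equality forces $W_2,\dots,W_L$ to have rank one and $W_1\ge0$. Then $\|W_2W_1\|_F=1$ forces $W_1$ to have rank one too. From now on, $u$ has both signs.

*Step 1: two modes.* Suppose $u=(a,-b)^\top$ with $a,b>0$. At any hidden layer, the incoming activations $y,y'$ of the two modes are nonnegative, so $y^\top y'\ge0$.

We claim that each ReLU node with weight $w$ agrees on $y,y'$ with a linear node $\tilde w$ satisfying $\|\tilde w\|\le\|w\|$. If the two preactivations are both nonnegative or both nonpositive, take $w$ or $0$. Otherwise, say $w^\top y>0>w^\top y'$. The projection of $w$ orthogonal to $y'$ has inner product
$$w^\top y-(w^\top y')(y^\top y')/\|y'\|^2\ge w^\top y$$
with $y$, so scaling it down gives $\tilde w$.

Thus the two-column activation matrix $Y\ge0$ of the last hidden layer is a product $\tilde W_j\cdots\tilde W_1$, where $j=L-1$ and all $\|\tilde W_l\|_F\le1$. Let $G=Y^\top Y$. Horn's singular value inequality (Horn and Johnson, 1991, §3.3), followed by Hölder's inequality, gives
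$$\operatorname{tr}G^{1/j}=\sum_i\sigma_i(Y)^{2/j}\le\sum_i\prod_{l=1}^j\sigma_i(\tilde W_l)^{2/j}\le1.$$

Since $u^\top=W_LY$, we have $R:=G-uu^\top\succeq0$. Also $R_{12}=G_{12}+ab\ge ab$. Therefore $D=uu^\top+(ab/R_{12})R$ is diagonal, and $uu^\top\preceq D\preceq G$. These two comparisons give
$$\frac{a^2}{D_{11}}+\frac{b^2}{D_{22}}\le1,\qquad D_{11}^{1/j}+D_{22}^{1/j}\le1.$$
By Hölder's inequality,
$$a^{2/L}+b^{2/L}\le\Big(\frac{a^2}{D_{11}}+\frac{b^2}{D_{22}}\Big)^{1/L}\big(D_{11}^{1/j}+D_{22}^{1/j}\big)^{j/L}\le1.$$

*Step 2: many modes.* Let $k_m=h(W_1e_m)$, $S_\pm=\{m:\pm u_m>0\}$, and $s_\pm^2=\sum_{m\in S_\pm}\|k_m\|^2$. Choose $m\in S_+$ and $m'\in S_-$ maximizing $|u_n|/\|k_n\|$ within their sets. Replace $W_1$ by
$$\big[\,s_+k_m/\|k_m\|,\ \ s_-k_{m'}/\|k_{m'}\|\,\big].$$
This gives a bounded two-mode network with outputs $(a,-b)$, where $a\ge\|u_+\|$ and $b\ge\|u_-\|$. Step 1 yields $u\in\mathcal K_L$.

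*Step 3: equality.* Equality forces $|u_n|/\|k_n\|$ to be constant on each of $S_\pm$, so Step 2 is tight for every pair $(m,m')\in S_+\times S_-$. No layer of a tight two-mode network can be replaced by one of norm below one with the same outputs, since rescaling would contradict Step 1.

Hence for $l\ge2$, the rows of $W_l$ lie in the span of its two incoming activations, and $\operatorname{rank}W_l\le2$. Also $s_+^2+s_-^2=1$, so $W_1\ge0$ and its columns outside $S_+\cup S_-$ vanish.

Fix $(m,m')$. Some row $r$ of $W_2$ lies outside $\operatorname{span}(k_{m'})$. Otherwise $W_2k_m$ would be a nonnegative multiple of $W_2k_{m'}$, contradicting the output signs. For every $n\in S_+$ we have $r\in\operatorname{span}(k_n,k_{m'})$, so
$$k_n\in\operatorname{span}(r,k_{m'})=\operatorname{span}(k_m,k_{m'}).$$
The symmetric argument covers $S_-$. Thus $\operatorname{rank}W_1\le2$. ∎

**Proof of Theorem 2.** Let $\Phi=\max_{\mathcal K_L}u^\top X_\alpha u>0$. Every maximizer is on the boundary of $\mathcal K_L$. By Lemma 1, row $r$ of $Z$ is $c_ru_r^\top$, where $u_r\in\mathcal K_L$ and $c_r$ is the norm of row $r$ of $W_L$. Since $\sum_rc_r^2=1$, equation (2) gives $2\mathcal E_\alpha\le\Phi$.

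Conversely, for $u$ on the boundary put $s=\|u_+\|^{1/L}$ and $t=\|u_-\|^{1/L}$, so $s^2+t^2=1$. Take
$$W_1=\begin{bmatrix}s\,u_+^\top/\|u_+\|\\ t\,u_-^\top/\|u_-\|\end{bmatrix},\qquad W_l=\operatorname{diag}(s,t)\ \ (1<l<L),\qquad W_L=[\,s,\ -t\,],$$
with $0/0=0$ and zero padding. This network is in $\Theta$ and outputs $u$, so $2\mathcal E^*=\Phi$.

At a global maximum, each $u_r$ with $c_r\ne0$ attains $\Phi$. The equality case of Lemma 1 then gives the rank bound.

Finally, $\mathcal K_L$ lies in the unit ball, so $\Phi\le\lambda_{\max}(X_\alpha)$. A top unit eigenvector $v$ satisfies $\|v_+\|^{2/L}+\|v_-\|^{2/L}\le2^{1-1/L}$ by concavity. Thus $2^{(1-L)/2}v\in\mathcal K_L$. Scale this vector up to the boundary and apply the construction above to obtain $\theta_{\rm PCA}$. ∎

### A.2 Section 4

**Proof of Theorem 3.** *Step 1: triples.* By the PCP theorem (Arora et al., 1998), we may start from a 3CNF formula that is either satisfiable or has a fixed positive fraction of clauses violated by every assignment.

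Treat each literal as a separate Boolean variable. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the seven triples
$$(\bar\ell_1,a,b),\quad(\ell_2,b,c),\quad(\bar\ell_3,c,d),\quad(o,o,e),\quad(\ell_i,\bar\ell_i,o)\ \ (i=1,2,3),$$
with fresh variables $a,b,c,d,e,o$. A triple is satisfied if exactly one position is true. The last four triples force consistent literals. Given this, the first three can be satisfied exactly when the clause is true.

We obtain $p$ triples that are either all satisfiable, or have at least $\zeta p$ violated by every assignment. Here $\zeta>0$ is an absolute constant.

*Step 2: the projector.* Let $V\subset\mathbb R^{[p]\times[3]}$ consist of the arrays $b$ such that

1. $b(c,a)$ depends only on the variable at position $a$ of triple $c$;
2. $\sum_ab(c,a)$ does not depend on $c$.

For a constant $k$ chosen below, index $V^{\otimes k}$ by $C\in[p]^k$ and $A\in[3]^k$. Let $\Omega=[q]^{[3]^k}$. For uniform $\omega\in\Omega$, the variables
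$$\xi_A(\omega)=\frac{q\,\mathbb I[\omega_A=1]-1}{\sqrt{q-1}}$$
are independent, with mean zero, variance one and $|\xi_A|\le\sqrt q$. Therefore
$$(Jb)(C,\omega)=|\Omega|^{-1/2}\sum_Ab(C,A)\,\xi_A(\omega)$$
is an isometry into $\mathbb R^M$, where $M=p^k|\Omega|$. Its image is orthogonal to $\mathbf 1$.

Let $\Pi$ project onto $J(V^{\otimes k})$. As $J$ is a scalar multiple of a rational matrix, $\Pi$ is rational and computable in polynomial time.

*Step 3: satisfiable formulas.* A satisfying assignment gives a 0/1 array $b\in V$ with one 1 per triple. Then $b^{\otimes k}$ has one 1 for each $C$, say at $A(C)$. Normalizing $Jb^{\otimes k}$ gives $u(C,\omega)=\xi_{A(C)}(\omega)/\sqrt M$. It has $\|u_-\|^2=1/q$ and $\|u\|_\infty^2\le q/M$.

*Step 4: unsatisfiable formulas.* Splitting $W_L$ into rows, it suffices to treat a scalar output $f$. For each first-layer row $w_j$, write $\Pi w_j=Jb_j$ with $b_j\in V^{\otimes k}$. Then $\sum_j\|b_j\|^2\le1$.

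Let $f_C$ be $f$ with its first layer replaced by $B_C=(b_j(C,A))_{j,A}$. Since $w_j^\top x_m=(\Pi w_j)_m$, homogeneity gives
$$\Delta(f)=\sum_C\mathbb E\big[f_C(\xi)^2-f_C(-\xi)^2\big].$$
Write $H(B)=\sum_j\max_AB_{jA}^2$. Lemma 2, applied to each $b_j$, gives $\sum_CH(B_C)\le\beta^k$ with $\beta<1$. Also $\sum_C\|B_C\|_F^2\le1$. Lemma 3 with $\epsilon=\delta/2$ and Cauchy–Schwarz now give
$$|\Delta(f)|\le\delta/2+K\beta^{k/2}.$$
Since $K$ depends only on $q$, a sufficiently large constant $k$ makes this at most $\delta$. ∎

### A.3 Section 5

**Proof of Theorem 4.** Take $\Pi$ from Theorem 3. If $\Pi=0$, the formula is unsatisfiable, and we use the projector onto $(1,-1)^\top$ instead. Put
$$X=\Pi-q^2(I-\Pi)-(q^2+2)\mathbf 1\mathbf 1^\top.$$
All entries of $X$ are negative, $\lambda_{\max}(X)=1$, and $X\mathbf 1=-D\mathbf 1$ with $D=q^2+(q^2+2)M$.

*Realizing $X$.* For each mode $m$, use two samples equal to $e_m$, with augmented views $e_m$ and $3e_m$. Set $\alpha=-X_{mm'}/8$ between samples of different modes $m,m'$, and $\alpha=-X_{mm}/4$ between the two samples of mode $m$. Every row of $\alpha$ sums to $D/4$.

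The first term of $X_\alpha$ has off-diagonal entries $X_{mm'}$ and zero row sums, so it equals $X+DI$. The augmentation term is $DI$. Hence $X_\alpha=X$. Rescaling $\alpha$ to have unit row sums preserves all ratios below.

*Satisfiable case.* The vector $u$ of Theorem 3 has $u^\top Xu=1$, and $(1+\delta^{1/L})^{-L/2}u\in\mathcal K_L$. So $2\mathcal E^*\ge(1+\delta^{1/L})^{-L}$.

*Unsatisfiable case.* Let $u\in\mathcal K_L$ be optimal and $v=\Pi u$. Then
$$0<2\mathcal E^*\le\|v\|^2-q^2\|u-v\|^2,$$
so $\|u-v\|\le\delta\|v\|$. By (1), $\|v_\pm\|^2\ge(1-\delta)\|v\|^2/2$. Consequently $\|u_\pm\|\ge\kappa\|v\|$, where $\kappa=\sqrt{(1-\delta)/2}-\delta$ is positive for $q\ge3$.

Membership in $\mathcal K_L$ gives $\min_\pm\|u_\pm\|^2\le2^{-L}$. Thus $2\mathcal E^*\le\|v\|^2\le2^{-L}/\kappa^2$.

As $q\to\infty$, the two bounds tend to $1$ and $2^{1-L}$. ∎

**Proof of Theorem 5.** Use the $N=2M$ samples $\pm x_m$ from Theorem 3. Give $x_m$ the view $x_m$, and $-x_m$ the view $-3x_m$. Expanding the energy gives
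$$\mathcal E_\alpha=\Delta(z)+\frac{\sum_i\|z[i]\|^2-\|\sum_iz[i]\|^2}{N-1}.$$
Every bounded network satisfies $\sum_i\|z[i]\|^2\le2\|W_1\Pi\|_F^2\le2$. In the unsatisfiable case, therefore, $\mathcal E_\alpha\le\delta+2/M\le3\delta$.

In the satisfiable case take $z(x)=h(u^\top x)$, which has $\Delta(z)=1-2\delta$. Since $u\perp\mathbf 1$,
$$\sum_iz[i]=\|u\|_1=2\|u_-\|_1\le2\sqrt{M\delta}.$$
Thus $\mathcal E_\alpha\ge1-6\delta$. Choose $\delta\le\epsilon/6$. ∎

**Proof of Corollary 1.** Scale the preceding batch by a rational $\rho$ with $\tau\delta^3M\le\rho^2\le4\tau\delta^3M$. Let $\mathcal E_\alpha$ denote the energy before scaling. Jensen's inequality gives $N\cdot\text{gain}\le\rho^2\mathcal E_\alpha$. In the unsatisfiable case, every gain is therefore at most $6\tau\delta^4$.

In the satisfiable case, the single node has $0\le d_{ij}^2\le R:=\rho^2q/(2M)$. Hoeffding's lemma gives
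$$N\cdot\text{gain}\ge\rho^2\mathcal E_\alpha-\frac{NR^2}{8\tau}\ge(1-7\delta)\rho^2.$$
Take $c=(1-7\delta)\tau\delta^3/2$, with $\delta$ small enough that $6\tau\delta^4\le\epsilon c$. ∎

## B Other Lemmas

**Lemma 2 (Weights must spread out).** Suppose every assignment violates at least $\zeta p$ triples, and let $\beta=1-\zeta/390$. Then every $b\in V^{\otimes k}$ satisfies
$$\sum_C\max_Ab(C,A)^2\le\beta^k\|b\|^2.$$

**Proof.** Let $P_1,P_2$ be the orthogonal projectors for the two conditions defining $V$, and let $P=(P_1+P_2)/2$. The matrix $P_1$ averages over occurrences of a variable, so its entries are nonnegative. The entries of $P_2$ are
$$\mathbb I[c=c']\big(\mathbb I[a=a']-\tfrac13\big)+\tfrac1{3p}.$$
Define
$$(Tf)(c)=\sum_af(c,a),\qquad Gf=\Big(\frac{P_1f}{\sqrt2},\ \frac{Tf}{\sqrt3},\ \frac{\mathbf 1^\top Tf}{\sqrt{6p}}\Big).$$
Both $T$ and $G$ have nonnegative entries, and $|P|\le G^\top G$ entrywise.

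*Step 1: $\|Gf\|^2\le\beta\|Tf\|^2$ for $f\ge0$.* Assume $f\neq0$. Let $t=Tf$ have mean $\bar t>0$, and let $g=P_1f$. Writing $f_c=f(c,\cdot)$, we have
$$D:=\|t\|^2-\|Gf\|^2=\sum_c\Big[\tfrac12(t_c^2-\|f_c\|^2)+\tfrac12\|f_c-g_c\|^2+\tfrac16(t_c-\bar t)^2\Big].$$
Let $r_c$ be the sum of the two smallest entries of $f_c$. Then $t_c^2-\|f_c\|^2\ge2r_c\max_af(c,a)\ge r_c^2$.

Set a variable to true when its value in $g$ exceeds $\bar t/2$. If $r_c$, $\|f_c-g_c\|$ and $|t_c-\bar t|$ are all below $\bar t/8$, then one entry of $g_c$ exceeds $5\bar t/8$ and the others are below $\bar t/4$. Such a triple is satisfied.

Each violated triple thus contributes at least $\bar t^2/384$, so $D\ge\zeta p\bar t^2/384$. Also $\|t-\bar t\mathbf 1\|^2\le6D$. Hence
$$\|t\|^2=p\bar t^2+\|t-\bar t\mathbf 1\|^2\le390D/\zeta,$$
which proves Step 1.

*Step 2: tensorization.* For $F\ge0$, replace the factors of $G^{\otimes k}F$ by $T$ one at a time. The array produced by the other factors is nonnegative, so Step 1 applies to each of its fibers. This gives $\|G^{\otimes k}F\|^2\le\beta^k\|T^{\otimes k}F\|^2$.

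*Step 3: conclusion.* Form $F$ from $b$ by keeping one entry of largest magnitude for each $C$ and setting the rest to zero. Then $S:=\sum_C\max_Ab(C,A)^2$ satisfies
$$S=\langle F,b\rangle=\big\|T^{\otimes k}|F|\big\|^2.$$
Since $P^{\otimes k}\succeq0$ and $P^{\otimes k}b=b$, Cauchy–Schwarz gives
$$S^2\le\langle F,P^{\otimes k}F\rangle\|b\|^2\le\big\|G^{\otimes k}|F|\big\|^2\|b\|^2\le\beta^kS\|b\|^2.\qquad∎$$

**Lemma 3 (Invariance at any depth and width).** For every $0<\epsilon<1$ and $q\ge2$, there is $K=K(\epsilon,q)$ with the following property. Let $\xi$ have independent coordinates of mean zero and variance one, bounded in magnitude by $\sqrt q$. Every bounded scalar-output network $f$ with first layer $B$ satisfies
$$\mathcal D(f):=\big|\mathbb Ef(\xi)^2-\mathbb Ef(-\xi)^2\big|\le\epsilon\|B\|_F^2+K\|B\|_F\sqrt H,$$
where $H=\sum_j\max_AB_{jA}^2$.

**Proof.** By homogeneity, assume $\|B\|_F=1$. Then $|f(\xi)|\le\|B\xi\|$ and $\mathbb E\|B\xi\|^2=1$.

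*Step 1: smoothing.* First suppose the depth is at most $L_0$, and fix $0<\eta\le1/L_0$. At each hidden node with incoming row $w\neq0$, replace $h$ by
$$\sigma(t)=\tfrac12\big(t+\sqrt{t^2+\eta^2\|w\|^2}\big).$$
Nodes with $w=0$ stay zero. Direct calculation gives
$$|\sigma-h|\le\eta\|w\|,\qquad|\sigma^{(r)}|\le(\eta\|w\|)^{1-r}\quad(r=1,2,3).$$
Each layer is 1-Lipschitz and adds Euclidean error at most $\eta$. The smoothed network $F$ therefore satisfies $|F-f|\le L_0\eta$, and $\mathcal D(f)\le\mathcal D(F)+6L_0\eta$.

*Step 2: derivatives.* Write $F=g\circ a$, where $a$ is the first smoothed hidden layer. The $r$-th derivative of a smoothed node along unit directions is at most $\eta^{1-r}\|w\|$. So the $r$-th derivative of a whole layer has operator norm at most $\eta^{1-r}$. By the chain rule,
$$\|Dg\|\le1,\qquad\|D^2g\|,\ \|D^3g\|\le K_0(L_0,\eta).$$
Moreover $|\partial_jg|\le o_j$, where $o_j$ is the norm of column $j$ of $W_2$, and $\sum_jo_j^2\le1$.

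Let $s_j$ and $y_A$ be the row and column norms of $B$, omitting zero rows. Then $y_A^2\le H$, $\sum_Ay_A^2=1$, and
$$\|\partial_Aa\|\le y_A,\qquad|\partial_A^2a_j|\le\frac{B_{jA}^2}{\eta s_j},\qquad|\partial_A^3a_j|\le\frac{|B_{jA}|^3}{\eta^2s_j^2}.$$
In particular, $t_A:=\sup\|\partial_A^2a\|$ satisfies $\sum_At_A^2\le H/\eta^2$. The chain rule and Cauchy–Schwarz give
$$\sup|\partial_AF|\le\sqrt H,\qquad\sum_A\sup|\partial_A^2F|\le K_0+\eta^{-1}\sum_jo_js_j\le K_0+\eta^{-1},$$
and
$$\begin{aligned}\sum_A\sup|\partial_A^3F|&\le K_0\sum_A(y_A^3+3y_At_A)+\eta^{-2}\sum_jo_j\max_A|B_{jA}|\\&\le(K_0+3K_0\eta^{-1}+\eta^{-2})\sqrt H.\end{aligned}$$

*Step 3: replacement.* Change $\xi_A$ to $-\xi_A$, one coordinate at a time. Let $\xi^\circ$ be the current vector with coordinate $A$ set to zero. Expand $F^2$ to second order in that coordinate around $\xi^\circ$. These terms cancel in expectation, because $\xi_A$ and $-\xi_A$ have the same first two moments.

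The remainder is controlled by
$$\partial_A^3(F^2)=2F\,\partial_A^3F+6\,\partial_AF\,\partial_A^2F.$$
On the relevant segment, $|F|\le\|B\xi^\circ\|+\sqrt q+1$, which has expectation at most $2+\sqrt q$. Since $\mathbb E|\xi_A|^3\le\sqrt q$, summing over $A$ and using Step 2 gives $\mathcal D(F)\le K_1\sqrt H$, with $K_1=K_1(L_0,\eta,q)$. Hence
$$\mathcal D(f)\le6L_0\eta+K_1\sqrt H\qquad\text{for depth at most }L_0.\tag{4}$$

*Step 4: arbitrary depth.* Let $\kappa=\epsilon/8$, and choose $r$ with $(1-\kappa^2)^r\le\kappa$. Set $L_0=r+2$ and $\eta=\epsilon/(24L_0)$. By (4), only depths above $L_0$ remain.

If $\|W_l\|_2^2\le1-\kappa^2$ for all $2\le l\le r+1$, then $f(\pm\xi)^2\le\kappa\|B\xi\|^2$, and $\mathcal D(f)\le\kappa$.

Otherwise, one of these $W_l$ is within $\kappa$ in operator norm of its best rank-1 approximation $cv^\top$, where $\|v\|=1$ and $\|c\|\le1$. Substituting it gives a bounded network $\tilde f$ with $|f-\tilde f|\le\kappa\|B\xi\|$. Thus $\mathcal D(f)\le\mathcal D(\tilde f)+4\kappa$.

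Let $\varphi$ be the inner product of $v$ with the activation of layer $l-1$. Then $\tilde f=\psi(\varphi)$ for a positively homogeneous scalar function $\psi$ with $|\psi(\pm1)|\le1$. Therefore
$$\tilde f^2=\psi(1)^2h(\varphi)^2+\psi(-1)^2h(-\varphi)^2.$$
Both $h(\pm\varphi)$ are bounded networks of depth at most $L_0$ with first layer $B$. Applying (4) to each gives
$$\mathcal D(f)\le4\kappa+12L_0\eta+2K_1\sqrt H=\epsilon+2K_1\sqrt H.\qquad∎$$
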